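# Free Youla Parameterizations of Network Realization Functions on Two-Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strictly proper, linear and time-invariant plant controlled by $m$ scalar sub-controllers which exchange only their commands, through strictly proper filters. When the communication graph is strongly two-connected, we prove that *all* stabilizing control laws of this kind are produced by finitely many rational formulas in unconstrained stable parameters. Each formula applies $5m+29$ single-node Youla updates to an initial control law, and its closed-loop maps are polynomial in the parameters. One formula suffices if the plant has no real unstable poles. Quadratic invariance is not assumed. For connected undirected graphs with local sensing, such formulas exist for every plant only if the graph is two-connected. For single-loop decentralized control of a plant that can be so stabilized, they exist exactly when the plant is triangular up to a reordering of the loops.

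**Index Terms.** Distributed control, network realization functions, Youla parameterization.

## I. Introduction

### A. Scope of Work

The Youla parameterization [3] removes stability from the constraints of a design problem: every stable parameter gives a stabilizing controller, and every stabilizing controller is obtained. Under sparsity constraints, a convex counterpart is available for quadratically invariant patterns [4], [5], and this condition is also necessary for the set of admissible Youla parameters to be convex [6]. The classical descriptions of all decentralized stabilizing controllers [7]–[10] retain a side condition, such as unimodularity, coprimeness or a quadratic equation. System Level Synthesis [11] and sparsity invariance [12] obtain convex programs by constraining closed-loop maps or factors of the controller instead.

Sabău, Sperilă, Oară and Jadbabaie [1] start from the view that no convenient parameterization should be expected. They propose control laws

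$$u=\mathbf\Phi u-\mathbf\Gamma y, \tag{1}$$

with $\mathbf\Phi$ and $\mathbf\Gamma$ sparse, called Network Realization Functions (NRFs). For a fixed doubly coprime factorization (DCF) of the plant, they optimize over an affine set of stabilizing NRFs. They point out that the outcome depends on the DCF, a limitation which is mitigated in [2]. The limitation can be severe, since the affine set often contains at most one control law (Remark II.3).

### B. Problem Statement and Contributions

We ask whether the *whole* set of stabilizing NRFs with a prescribed sparsity pattern can be described by unconstrained stable parameters. For strictly proper plants and strictly proper $\mathbf\Phi$, we obtain the following answers.

1. If the command graph is strongly two-connected, as bidirectional rings and planar grids are, this set is the union of at most $2^{me}$ freely parameterized families. Here $e$ is at most the number of distinct real unstable poles. Each family uses $5m+29$ local Youla updates, whatever the orders of the plant and the controller (Theorem III.3 and Corollary III.4). The bound $2^{me}$ is attained in Section V.

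2. The underlying hypothesis is a rank condition, which can also be met through the plant's own couplings. It therefore applies to classical multi-station decentralized control as well, provided that there are at least three inputs and the coupling across every cut has rank at least two in each direction (Corollary III.5).

3. Under this hypothesis, the optimal design problem posed in [1] is equivalent to finitely many unconstrained problems, with no loss caused by the choice of DCF and no additional local minima (Corollary III.6).

4. No finite set of rational formulas can do the same for a decoupled plant with local sensing on an undirected graph that has a cut vertex. Nor can it for single-loop decentralized control of a stabilizable plant with a coupling cycle (Theorem IV.1).

The parameterization is neither injective nor jointly convex, and we make no claim about the complexity of global optimization. When $e=0$, any stabilizing NRF serves as the initial point. When $e>0$, we prove that suitable initial points exist, but give no procedure for listing them.

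Several ideas are borrowed. Lemma A.1 adds an approximation property to the parity interlacing theorem [15], in its two-plant form [16]. The fact that an extra signal makes two plants generically simultaneously stabilizable also goes back to [16], and Lemma A.3 is a version of Rado's argument [17]. Parameterizing a solution set by a bounded number of elementary operations is modeled on results for matrix groups [18]–[20]. The use of the fundamental groups of the rotation groups is familiar from algebraic $K$-theory [21]. In our setting each row is confined to its own frequency-dependent subspace, so that the solutions do not form a group and row operations are unavailable.

### C. Paper Structure

Section II introduces the local updates. Section III states the parameterization and its consequences, and Section IV treats architectures for which none exists. Section V gives an example and Section VI concludes. The longer proofs are in the Appendix.

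## II. General Setup and Technical Preliminaries

### A. Notation

Put $\lambda=1/z$ in discrete time and $\lambda=(1-s)/(1+s)$ in continuous time. The closed region of instability, including infinity, becomes the closed unit disk $\overline{\mathbb D}$. Its real points form $\mathbb I=[-1,1]$, and infinity becomes $\lambda_\infty=0$ or $\lambda_\infty=-1$, respectively. We set $d=\lambda-\lambda_\infty$.

Let $\mathcal R$ be the ring of stable transfer functions, that is, of real-rational functions without poles in $\overline{\mathbb D}$. It is a principal ideal domain, whose *units* are its elements without zeros in $\overline{\mathbb D}$. A vector over $\mathcal R$ is *coprime* if it vanishes nowhere in $\overline{\mathbb D}$. We write $GL_n^+$ for the real $n\times n$ matrices of positive determinant. Its fundamental group is $\mathbb Z/2$ for $n\ge3$, generated by a full turn in any plane.

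The plant $\mathbf G$ is $p\times m$ and strictly proper. We fix a right coprime factorization $\mathbf G=\mathbf N\mathbf M^{-1}$ over $\mathcal R$, with rows $\mathbf N_l$ and $\mathbf M_j$. Thus $\mathbf N(\lambda_\infty)=0$ and $\mathbf M(\lambda_\infty)$ is invertible.

### B. Network Realization Functions

**Definition II.1.** An *architecture* specifies, for each node $i\in\{1,\dots,m\}$:

- the set $\mathcal S_i$ of measurements that it reads;
- the set $\mathcal C_i\not\ni i$ of nodes whose commands it receives;
- an integer $\tau_{ij}\ge0$ for each $j\in\mathcal C_i$.

An *NRF* is a pair $(\mathbf\Phi,\mathbf\Gamma)$ whose $i$th rows are supported on $\mathcal C_i$ and $\mathcal S_i$, with all $\mathbf\Phi_{ij}/d^{\tau_{ij}}$ and $\mathbf\Gamma_{il}$ proper. It is *stabilizing* if the loop formed by (1) and $y=\mathbf Gu$ is well-posed and asymptotically stable when the plant and each row of $[\mathbf\Phi\ \ \mathbf\Gamma]$ are given stabilizable and detectable realizations.

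This is the row-by-row implementation of [1]. In discrete time, $\tau_{ij}$ is a link delay. We say that the *links are strictly proper* if all $\tau_{ij}\ge1$, which excludes algebraic loops.

Let $P_i\in\mathcal R^{k_i\times m}$ have the rows $\mathbf M_i$, then $-d^{\tau_{ij}}\mathbf M_j$ for $j\in\mathcal C_i$, then $\mathbf N_l$ for $l\in\mathcal S_i$. We describe node $i$ by a stable row $w_i\in\mathcal R^{1\times k_i}$ through

$$w_i=[\,\omega_i,\ (a_{ij})_j,\ (b_{il})_l\,],\qquad \mathbf\Phi_{ij}=\frac{d^{\tau_{ij}}a_{ij}}{\omega_i},\qquad \mathbf\Gamma_{il}=\frac{b_{il}}{\omega_i}. \tag{2}$$

For $W=(w_1,\dots,w_m)$, let $U(W)$ be the square matrix with rows $w_iP_i$, and define

$$\Delta(W)=\det U(W),\qquad \mathcal W=\{W:\ \Delta(W)\text{ is a unit of }\mathcal R\}.$$

The function $\Delta$ is linear in each row, and $\mathcal W$ is open in the $\mathcal H_\infty$ norm.

**Lemma II.2.** Every NRF has the form (2) with coprime rows and $\omega_i(\lambda_\infty)\neq0$, uniquely up to unit factors on the rows. It is stabilizing if and only if $W\in\mathcal W$. If the links are strictly proper, every $W\in\mathcal W$ defines a stabilizing NRF.

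*Proof.* The first claim is coprime factorization of each row. With $\Omega=\operatorname{diag}(\omega_i)$, we have
$$U(W)=\Omega(I-\mathbf\Phi+\mathbf\Gamma\mathbf G)\mathbf M.$$
Hence well-posedness means $\Delta(W)(\lambda_\infty)\ne0$. The closed-loop characteristic polynomial is a constant multiple of $\det(I-\mathbf\Phi+\mathbf\Gamma\mathbf G)$ times the characteristic polynomials of the plant and of the sub-controllers. The unstable zeros of the latter are those of $\det\mathbf M$ and of the $\omega_i$, which proves the second claim.

For the third, a common factor of a row divides $\Delta(W)$, so the rows are coprime. Moreover, $U(W)=\Omega\mathbf M$ at $\lambda_\infty$, so no $\omega_i$ vanishes there. ∎

The closed-loop maps considered in [1], including those from communication disturbances, are affine in the entries of

$$\begin{bmatrix}\mathbf M\\ \mathbf N\end{bmatrix}U(W)^{-1}\begin{bmatrix}\Omega&\Omega\mathbf\Phi&\Omega\mathbf\Gamma\end{bmatrix}. \tag{3}$$

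When $\Delta(W)=1$, these entries are polynomial in $W$.

**Remark II.3.** The convex program of [1] imposes $U(W)=I$. If the rows of each $P_i$ are linearly independent, at most one $W$ satisfies this equation. That is the case whenever all $k_i\le m$ and no minor of $\mathbf G$ vanishes identically, as for a generic plant under the three-node ring of [1]. The remaining elements of $\mathcal W$ belong to the other factorizations $(\mathbf NU^{-1},\mathbf MU^{-1})$.

### C. Local Youla Updates

Let $c_i(W)$ be the column such that replacing $w_i$ by a row $v$ gives the determinant $v\,c_i(W)$. It does not depend on $w_i$. If $\Delta(W)=1$, then $c_i(W)=P_iU(W)^{-1}e_i$ and $w_ic_i(W)=1$. The *update of node $i$* with parameter $Q\in\mathcal R^{1\times k_i}$ is

$$w_i\ \longleftarrow\ w_i+Q\big(I-c_i(W)\,w_i\big). \tag{4}$$

It preserves $\Delta=1$. It is the ordinary Youla parameterization for the system seen by node $i$ when all the other loops are closed.

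A *schedule* $\sigma$ is a finite list of nodes. For $\Delta(B)=1$, let $\Psi_\sigma(B,\mathbf Q)$ be the result of applying (4) to $B$ along $\sigma$, with the parameters $\mathbf Q=(Q_1,Q_2,\dots)$. It is polynomial in $\mathbf Q$, with coefficients in $\mathcal R$.

A *move* at node $i$ passes between two tuples which have invertible determinants and differ at most in row $i$. Moves and updates make sense over $\mathcal R$, over the continuous real functions on $\mathbb I$, and over $\mathbb R$ at a fixed $\lambda\in\mathbb I$.

**Lemma II.4.** Over each of these rings, a chain of moves starting from $\Delta=1$ is reproduced, up to invertible factors on the rows, by updates with the same schedule. If all determinants in the chain are positive, so are the factors.

*Proof.* Suppose that $\Delta(W)=1$ and that a move replaces $w_i$ by $v$. Then (4) with $Q=v/(v\,c_i(W))$ replaces $w_i$ by $Q$. By multilinearity, this rescaling does not affect the validity of the later moves. ∎

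### D. Free Parameterizations

**Definition II.5.** A *free family* is a pair $(\mathbf\Phi,\mathbf\Gamma)(\lambda,q)$ of real-rational functions of $\lambda$ and finitely many variables $q=(q_1,\dots,q_n)$, with the following property. Substituting any $\mathbf Q\in\mathcal R^n$ for $q$ gives a stabilizing NRF, provided that no denominator vanishes identically. A *free parameterization* is a finite collection of free families which together produce every stabilizing NRF.

With strictly proper links, each $\Psi_\sigma(B,\cdot)$ defines a free family through (2), and no $\mathbf Q$ has to be excluded.

## III. Parameterization of All Stabilizing NRFs

### A. A Rank Condition on the Architecture

**Definition III.1.** Subspaces $L_1,\dots,L_n$ of an $n$-dimensional real space have *surplus $s$* if
$$\dim\sum_{i\in S}L_i\ \ge\ \min\{n,\ |S|+s\}$$
for every nonempty $S\subseteq\{1,\dots,n\}$. The architecture has surplus $s$ at $\lambda\in\mathbb I$ if the row spaces of $P_1(\lambda),\dots,P_m(\lambda)$ do. A point of $\mathbb I\setminus\{\lambda_\infty\}$ is *critical* if surplus $1$ fails there.

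To interpret this, let $T$ consist of $S$ and the nodes whose commands are received in $S$. Away from $\lambda_\infty$ and the plant's poles, the dimension above equals

$$|T|+\operatorname{rank}\big(\text{block of }\mathbf G(\lambda)\text{ from the inputs outside }T\text{ to the measurements read in }S\big). \tag{5}$$

Surplus $2$ therefore asks that two independent signals enter every group of at most $m-2$ nodes, through the links or through the plant, and that one enter every group of $m-1$ nodes.

**Assumption III.2.** We have $m\ge3$, the set $\mathcal W$ is nonempty, and the architecture has surplus $2$ at some point of $\mathbb I$.

Since the $P_i$ are rational, surplus $2$ then holds at all but finitely many points. In particular, the number $e$ of critical points is finite. Whether a stabilizing control law exists, and how to find one, is settled by the theory of fixed modes [13], [14].

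### B. The Main Result

**Theorem III.3.** For each $m\ge3$ there is a schedule $\sigma$ of length $5m+29$ with the following property. Under Assumption III.2, there exist $B_1,\dots,B_\nu\in\mathcal W$, with $\Delta(B_j)=1$ and $\nu\le2^{me}$, such that:

**(a)** $\Psi_\sigma(B_j,\mathbf Q)\in\mathcal W$ for every $j$ and every stable $\mathbf Q$;

**(b)** every element of $\mathcal W$ has this form, up to unit factors on its rows;

**(c)** if $e=0$, then $B_1$ may be any element of $\mathcal W$ with $\Delta(B_1)=1$.

If the links are strictly proper, this is a free parameterization.

*Proof.* See the Appendix. ∎

In this schedule, every node except the first three is updated at most five times. The theorem also has an operational meaning. With strictly proper links and $e=0$, any stabilizing NRF can be turned into any other by replacing one sub-controller at a time, at most $5m+29$ times, with every intermediate loop stable.

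If some $\tau_{ij}=0$, the theorem still describes all of $\mathcal W$. The stabilizing NRFs are then the elements which meet the properness condition $\omega_i(\lambda_\infty)\ne0$ for all $i$.

### C. Communication Graphs and Decentralized Stations

The *command graph* has an edge $j\to i$ for each $j\in\mathcal C_i$. It is *strongly two-connected* if $m\ge3$ and it is strongly connected, both as it stands and after the deletion of any one node.

**Corollary III.4.** Let the command graph be strongly two-connected, with strictly proper links and any sensing pattern. For every plant that admits a stabilizing NRF, Theorem III.3 gives a free parameterization, and every critical point is a real unstable pole.

Such a pole $\lambda_0$ is not critical if $\ker\mathbf M(\lambda_0)$ is spanned by one vector $\xi$ and two different nodes each read some measurement $l$ with $\mathbf N_l(\lambda_0)\xi\ne0$. In particular, one family suffices if all real unstable poles are of this kind, or if there are none.

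*Proof.* Two-connectivity gives $|T|\ge\min\{m,|S|+2\}$. By (5), surplus $2$ holds away from $\lambda_\infty$ and the poles.

At a pole of the stated kind, the rows of $\mathbf M(\lambda_0)$ indexed by $T$ have rank at least $|T|-1$. This is at least $|S|+1$ when $|S|\le m-2$. When $|S|\ge m-1$, these rows span the annihilator of $\xi$, and some node of $S$ reads a measurement which raises the rank to $m$. ∎

**Corollary III.5.** Let $m\ge3$.

**(a)** Suppose that $p=m$, that each node $i$ reads $y_i$ and receives at least one further signal, and that the links are strictly proper. If no minor of $\mathbf G$ vanishes identically and a stabilizing NRF exists, then there is a free parameterization.

**(b)** Partition the inputs and outputs into stations. Suppose that, for every nonempty proper set $A$ of stations, having $m_A$ inputs in total, the block of $\mathbf G$ from the inputs outside $A$ to the outputs in $A$ has normal rank at least $\min\{2,m-m_A\}$. If proper block-diagonal stabilizing controllers exist, they are exactly the controllers produced by finitely many of the maps $\Psi_\sigma(B_j,\cdot)$, with unconstrained stable parameters.

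*Proof.* In (a), any $m$ rows of $[I;\mathbf G]$ are independent at a generic point, and a set $S$ has access to at least $\max\{3,2|S|\}\ge|S|+2$ rows of this matrix.

In (b), let each node receive all the signals of its own station, with $\tau_{ij}=0$. Surplus $2$ follows from (5). The elements of $\mathcal W$ are the stable block-diagonal pairs $(\mathbf Y,\mathbf X)$ for which $\mathbf{YM}+\mathbf{XN}$ is unimodular. For such a pair, $\mathbf Y(\lambda_\infty)$ is invertible. Hence $\mathbf Y^{-1}\mathbf X$ runs exactly through the proper block-diagonal stabilizing controllers [3]. ∎

### D. Norm-based Optimal Design

Let $J(W)$ be any function of the closed-loop maps (3), such as a weighted $\mathcal H_2$ or $\mathcal H_\infty$ norm.

**Corollary III.6.** Under Assumption III.2 and with strictly proper links,

$$\inf_{\text{stabilizing NRFs}}J\ =\ \min_{1\le j\le\nu}\ \inf_{\mathbf Q\text{ stable}}J\big(\Psi_\sigma(B_j,\mathbf Q)\big), \tag{6}$$

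and the closed-loop maps on the right are polynomial in $\mathbf Q$. If $J$ is continuous in the $\mathcal H_\infty$ norm, then $\mathbf Q$ may be restricted to polynomials in $\lambda$, which in discrete time are finite impulse response filters. Moreover, every local minimizer $\mathbf Q$ gives a local minimizer of $J$ on $\mathcal W$, both with respect to the $\mathcal H_\infty$ norm.

*Proof.* See the Appendix. ∎

## IV. Alternative Architectures

The next result shows that the second incoming signal cannot simply be dropped. It applies to every rational formula in the sense of Definition II.5, whether or not it is built from the updates (4).

**Theorem IV.1.** Let $p=m\ge2$, and let each node read only its own measurement.

**(a)** Suppose that no commands are exchanged and that a stabilizing controller exists. A free parameterization exists if and only if $\mathbf G$ is triangular after a reordering of the nodes.

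**(b)** Suppose that the command graph is undirected and connected, with strictly proper links. A free parameterization exists for every plant that admits a stabilizing NRF if and only if $m\ge3$ and the graph has no cut vertex. Otherwise, there is none for any diagonal plant.

*Proof.* See the Appendix. ∎

The obstruction is an angle attached to the controller at the real unstable frequencies. Stabilizing controllers can make it turn any number of times, whereas each rational formula allows only boundedly many turns. Under surplus $2$, the proof of Theorem III.3 reduces the problem to rotations of three-dimensional space, where two full turns can be undone.

## V. Example

Take three discrete-time integrators, $\mathbf G=\frac1{z-1}I_3$, so that $\mathbf M=(1-\lambda)I_3$ and $\mathbf N=\lambda I_3$. Each node reads its own measurement and receives the other two commands with $\tau_{ij}=1$. Then
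$$U_{ii}=(1-\lambda)\omega_i+\lambda b_{ii},\qquad U_{ij}=-\lambda(1-\lambda)a_{ij}.$$
The matrices $U(W)$, for $W\in\mathcal W$, are thus the unimodular matrices which are diagonal at $\lambda=0$ and at $\lambda=1$. The only critical point is $\lambda=1$, so Theorem III.3 gives at most eight families. We show that eight are necessary.

Choose the signs of the rows so that $U(0)$ is positive diagonal. In the double cover of $GL_3^+$, the preimage of the diagonal matrices has eight components, which form the quaternion group. Lift $U$ over $[0,1]$, starting in the identity component, and let $\chi(W)$ be the component in which the lift ends. By Lemma A.6, applied along the segment between two parameters, $\chi$ is constant on every free family.

With $x=1-2\lambda$, the matrix
$$\begin{bmatrix}x&1-x^2\\x^2-1&2x-x^3\end{bmatrix}$$
has determinant $1$. It equals $I_2$ at $\lambda=0$ and $-I_2$ at $\lambda=1$. Embed it in the identity matrix, once at nodes $1,2$ and once at nodes $2,3$. The two values of $\chi$ lie over different half-turns, so they generate the quaternion group. Since $\chi$ is multiplicative in $U$, products of these two matrices attain all eight values.

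For instance, the first embedding with $\omega_i=b_{ii}=U_{ii}$ gives $\mathbf\Gamma=I_3$ and
$$\mathbf\Phi_{12}=\frac{-4}{z-2},\qquad \mathbf\Phi_{21}=\frac{4z^2}{(z-2)(z^2+4z-4)},$$
the other entries of $\mathbf\Phi$ being zero. The closed-loop characteristic polynomial is $z^7$. This control law cannot be reached from $\mathbf\Phi=0$, $\mathbf\Gamma=I_3$ by any sequence of single-node redesigns that preserves stability.

## VI. Conclusion

For strictly proper plants and links, exchanging commands over a strongly two-connected graph is enough to describe all stabilizing NRFs by finitely many formulas in unconstrained stable parameters. The number of updates in each formula is linear in the number of nodes and independent of the plant's order. Among connected undirected graphs with local sensing, two-connectivity is the exact condition for this to hold for every plant. We have not determined the exact condition for directed graphs, nor the shortest possible schedule.

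## Appendix

We use the standard facts on dimension and connected components of semialgebraic sets [22]. The schedule $(n,n-1,\dots,1,\dots,n-1,n)$, of length $2n-1$, is denoted by $\pi_n$. The first two lemmas reduce the problem over $\mathcal R$ to one about continuous functions on $\mathbb I$.

**Lemma A.1.** Let $f,g\in\mathcal R^{k\times1}$ each be coprime, and let $\rho$ be a continuous real row on $\mathbb I$ with $\rho f>0$ and $\rho g>0$. Then $\rho$ is a uniform limit on $\mathbb I$ of rows $r\in\mathcal R^{1\times k}$ for which $rf$ and $rg$ are units.

*Proof.* Every positive continuous function on $\mathbb I$ is a uniform limit of units. To see this, approximate its logarithm by a real polynomial, exponentiate, and truncate the Taylor series.

Choose $r_0$ with $r_0f=1$ and put $h=r_0g$. If $g=fh$, then $h$ is a unit. We take $r=ar_0+q(I-fr_0)$, with $a$ a unit close to $\rho f$ and $q$ a polynomial row close to $\rho$.

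Otherwise, write $g=fh+\eta g'$, with $g'$ coprime and $\eta$ a real polynomial whose zeros lie in $\overline{\mathbb D}$. Then $r_0g'=0$, and $h$ does not vanish at the zeros of $\eta$. Choose $r_1$ with $r_1g'=1$, and subtract a multiple of $r_0$ to obtain $r_1f=0$. The row
$$r=ar_0+tr_1+q(I-fr_0-g'r_1)$$
satisfies $rf=a$ and $rg=ah+t\eta$. It equals $\rho$ when $(a,t,q)=(\rho f,\rho g',\rho)$. Approximate these three functions on $\mathbb I$ by a unit $a$ and by polynomials $t_1$ and $q$. Then $b=ah+t_1\eta$ is positive on $\mathbb I$ and nonzero at the zeros of $\eta$. It remains to turn $b$ into a unit by a change of $t_1$ that is small on $\mathbb I$.

Near $\mathbb I$ and near the zeros of $\eta$, the function $b$ has an analytic logarithm $\varphi$ which commutes with conjugation. Hermite interpolation gives $\varphi=p_0+\eta\psi$, with $p_0$ a real polynomial and $\psi$ analytic there. Let real polynomials $\psi_n$ tend to $\psi$ uniformly on $\mathbb I$, and set
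$$t^{(n)}=t_1+\frac{\exp(p_0+\eta\psi_n)-b}{\eta}.$$
This function is analytic near $\overline{\mathbb D}$ and real on $\mathbb I$. It tends to $t_1$ uniformly on $\mathbb I$, where the numerator equals $b\,(e^{\eta(\psi_n-\psi)}-1)$. Moreover, $ah+t^{(n)}\eta=\exp(p_0+\eta\psi_n)$ has no zeros. A sufficiently long Taylor polynomial of $t^{(n)}$ is the required $t$. ∎

**Lemma A.2.** Let $V,W\in\mathcal W$ be joined by continuous moves on $\mathbb I$, with positive determinants and a schedule $\sigma'$ that uses only the nodes $1,\dots,n$. Then they are joined by moves over $\mathcal R$, with the schedule $\sigma'$ followed by $\pi_n$.

*Proof.* Dividing the first row of every tuple by $\Delta(V)$, we may assume that $\Delta(V)=1$. By Lemma II.4, updates with continuous parameters take $V$ to $W$, up to positive factors on the rows. Approximate these parameters by polynomials. We obtain $V'\in\mathcal W$, joined to $V$ along $\sigma'$, such that every tuple made of rows of $V'$ and $W$ has positive determinant on $\mathbb I$.

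For $j=n,n-1,\dots,2$, Lemma A.1 with $\rho=w_j$ gives a row $r_j$ such that both
$$(v'_1,\dots,v'_{j-1},r_j,\dots,r_n)\qquad\text{and}\qquad(w_1,\dots,w_{j-1},r_j,\dots,r_n)$$
lie in $\mathcal W$. Here the common rows beyond $n$ are omitted. The two cofactor columns at step $j$ are coprime because they belong to elements of $\mathcal W$. The positivity hypotheses persist if each $r_j$ is taken close enough to $w_j$ on $\mathbb I$.

The chain now runs through the tuples on the left for decreasing $j$, replaces $v'_1$ by $w_1$, and returns to $W$ through the tuples on the right. ∎

The next three lemmas concern a single frequency. Given $L_1,\dots,L_n$ as in Definition III.1, *freezing* node $n$ at a nonzero $v\in L_n$ means passing to the images of $L_1,\dots,L_{n-1}$ in the quotient by $v$.

**Lemma A.3.** Let $L_1,\dots,L_n$ have surplus $s\ge0$, with $n\ge2$.

**(a)** If $s\ge1$, freezing at any nonzero $v\in L_n$ leaves surplus $s-1$.

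**(b)** Freezing at any $v$ outside finitely many proper subspaces of $L_n$ leaves surplus $s$. We call such a $v$ *generic*.

In particular, surplus $0$ implies that some choice of $v_i\in L_i$ is a basis.

*Proof.* Part (a) holds because each dimension falls by at most one.

For (b), let $n\notin S$ and put $L_S=\sum_{i\in S}L_i$. If $L_n\subseteq L_S$, then $\dim L_S\ge\min\{n,|S|+1+s\}$, and the loss of one dimension is harmless. Otherwise, we require $v\notin L_S$, and no dimension is lost. The last claim follows by repeating (b). ∎

**Lemma A.4.** Let $L_1,\dots,L_n$ have surplus $s\in\{1,2\}$, with $n\ge3$, and let $\phi$ be a nonzero linear functional on $L_n$. The tuples $(v_1,\dots,v_{n-1})\in\prod_{i<n}L_i$ for which $v\mapsto\det(v_1,\dots,v_{n-1},v)$ is a multiple of $\phi$ on $L_n$ form an algebraic set of codimension at least $s$.

*Proof.* For $v\in L_n$, regard $D_v=\det(v_1,\dots,v_{n-1},v)$ as a polynomial in $v_1,\dots,v_{n-1}$. By Lemma A.3, it is nonzero whenever $v\ne0$. On the set in question, $D_v$ vanishes for every $v\in\ker\phi$, and $\dim\ker\phi\ge s$. This settles the case $s=1$.

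For $s=2$, take independent $v,v'\in\ker\phi$. It suffices to show that $D_v$ and $D_{v'}$ have no common factor. Suppose that $D_v=ha$ and $D_{v'}=ha'$, with $h$ nonconstant. By multilinearity, $h$ involves a nonempty set $T$ of nodes, while $a$ and $a'$ involve only the other nodes.

Freeze the nodes of $\{1,\dots,n-1\}\setminus T$ one at a time, generically and outside the span of the current images of $v$ and $v'$. This is possible because at least three nodes remain before each step, so that each current subspace has dimension at least three. In the end, the nodes $T\cup\{n\}$ have surplus $2$, and $v,v'$ are still independent.

Now $a$ and $a'$ are numbers. Hence some nontrivial combination $v''$ of $v$ and $v'$ has $D_{v''}=0$ for all choices at the nodes of $T$. This contradicts Lemma A.3. ∎

A move between tuples of positive determinant can be performed along a straight segment, on which the determinant stays positive. A chain of such moves therefore defines a path of matrices.

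**Lemma A.5.** Let $\hat P_1,\hat P_2,\hat P_3$ be real matrices with three columns, whose row spaces have surplus $1$. For a triple $x$ of rows, let $A(x)$ have the rows $x_i\hat P_i$. Any two triples $x,x'$ with $A(x),A(x')\in GL_3^+$ are joined by eleven moves with positive determinants and the schedule
$$(3,2,1,2,1,2,1,2,3,1,2).$$
The resulting path in $GL_3^+$ can be placed in either of the two homotopy classes.

*Proof.* By Lemma A.4, we can perturb $x_1',x_2'$ slightly to $x_1'',x_2''$ so that the functionals $r\mapsto\det A(x_1,x_2,r)$ and $r\mapsto\det A(x_1'',x_2'',r)$ are independent. Choose a generic $r$ at which both are positive. The first move sets row $3$ to $r$, and the last three lead from $(x_1'',x_2'',r)$ to $x'$.

In the plane obtained by freezing node $3$ at $r\hat P_3$, nodes $1$ and $2$ can each produce any vector, by Lemma A.3(b). Use the images of $x_1,x_2$ as the standard basis, and let $\theta$ be an argument of the image of $x_1''$ with $|\theta|\le2\pi$. For $k=1,2,3$, move row $2$ to the direction $(k-\frac12)\frac\theta3+\frac\pi2$, and then row $1$ to the direction $\frac{k\theta}3$, taking $x_1''$ itself when $k=3$. Finally, move row $2$ to $x_2''$.

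The intermediate angles between the two rows are $\frac\pi2\pm\frac\theta6\in(0,\pi)$, so all determinants are positive. We may choose $\theta$ in $[0,2\pi)$ or in $[-2\pi,0)$. The two choices differ by a full turn, and hence give the two homotopy classes. ∎

**Proof of Theorem III.3.** Point (a) holds because (4) preserves $\Delta=1$, and the final sentence of the theorem follows from (a), (b) and Lemma II.2. By Lemma II.4, it suffices for (b) and (c) to construct chains of moves with a fixed schedule.

The proof has four parts. Part (I) sorts $\mathcal W$ into finitely many types. Part (II) reduces the task of joining two elements of the same type to a problem with three nodes. Part (III) solves that problem, and part (IV) assembles the schedule. Throughout, $\Lambda$ consists of $\lambda_\infty$ and the $e$ critical points.

**(I)** At a fixed $\lambda\in\mathbb I$, any two real tuples $x,x'$ with nonzero determinants are joined by moves with the schedule $\pi_m$. Indeed, choose $r_m,\dots,r_2$ in turn so that both $(x_1,\dots,x_{j-1},r_j,\dots,r_m)$ and $(x'_1,\dots,x'_{j-1},r_j,\dots,r_m)$ have nonzero determinants. Each $r_j$ only has to avoid two hyperplanes.

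Fix any $W^0\in\mathcal W$ with $\Delta(W^0)=1$. Call $W\in\mathcal W$ *normalized* if $w_i(\lambda)=\pm w_i^0(\lambda)$ for all $i$ and all $\lambda\in\Lambda$, with plus signs at $\lambda_\infty$.

Let $Z\in\mathcal W$ be arbitrary, scaled so that $\Delta(Z)=1$. At each $\lambda\in\Lambda$, real updates along $\pi_m$ take $Z(\lambda)$ to $W^0(\lambda)$, up to nonzero factors on the rows. Interpolate the parameters of these updates by polynomials, and apply the resulting updates to $Z$.

There are units with any prescribed positive values on $\Lambda$: interpolate their $n$th roots by a polynomial of degree at most $e$, which is close to $1$ for large $n$, and take its $n$th power. Rescaling the rows by such units and by signs gives a normalized element. Thus, up to unit factors, *every element of $\mathcal W$ is joined along $\pi_m$ to a normalized one.*

A normalized $W$ has $\Delta(W)>0$ on $\mathbb I$, so its $m$ signs at each critical point have product $1$. Its *type* consists of these signs, together with the homotopy class, with fixed endpoints, of the path $U(W)$ in $GL_m^+$ on each of the $e$ intervals between consecutive points of $\Lambda$. There are at most $2^{(m-1)e}2^e=2^{me}$ types. Choose one representative of each type that occurs, with $W^0$ representing its own. After division of one row by the determinant, these are the $B_j$. If $e=0$, the only representative is $W^0$, as required by (c).

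**(II)** Say that $V,W\in\mathcal W$, with positive determinants on $\mathbb I$, are *matched at level $n$* if the following conditions hold.

- **(M1)** Their rows $n+1,\dots,m$ coincide.
- **(M2)** $V=W$ on $\Lambda$, and $U(V)U(W)^{-1}$ is a contractible loop in $GL_m^+$ between any two consecutive points of $\Lambda$.
- **(M3)** After freezing the nodes $n+1,\dots,m$ at the common rows, the first $n$ nodes have surplus $1$ on $\mathbb I\setminus\Lambda$, and surplus $2$ at all but finitely many points.

Two normalized elements of the same type are matched at level $m$. We show how to descend from a level $n\ge4$ to level $n-1$.

Let $\eta$ be a real polynomial which vanishes exactly on $\Lambda$. For constant rows $t=(t_1,\dots,t_{n-1})$, ranging over a space of dimension $D$, form $W_t$ by adding $\eta t_i$ to $w_i$ for $i<n$. Put $f=c_n(V)$, and consider the semialgebraic set
$$\mathcal B=\{(\lambda,t):\ \lambda\in\mathbb I\setminus\Lambda,\ \ c_n(W_t)(\lambda)\text{ is a multiple of }f(\lambda)\}.$$
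For $\lambda\notin\Lambda$, the first $n-1$ rows of $W_t(\lambda)$ depend affinely and bijectively on $t$. By Lemma A.4 and (M3), the fiber of $\mathcal B$ over $\lambda$ has dimension at most $D-2$, except at finitely many points, where it is at most $D-1$. Hence $\dim\mathcal B\le D-1$, and there are arbitrarily small $t$ outside the projection of $\mathcal B$.

Replace $W$ by such a $W_t$. The pair remains matched at level $n$. The columns $f$ and $g=c_n(W)$ are now independent on $\mathbb I\setminus\Lambda$, and they are equal and nonzero on $\Lambda$. Therefore
$$\rho=f^\top/|f|+g^\top/|g|$$
satisfies $\rho f>0$ and $\rho g>0$ on $\mathbb I$.

Perturb $\rho$ slightly so that it is generic, in the sense of Lemma A.3(b), at each point of $\mathbb I\setminus\Lambda$ where surplus $2$ fails, and at one point where it holds. Lemma A.1 gives a row $r_n$ over $\mathcal R$ which is generic at the same points, and for which $r_nf$ and $r_ng$ are units that are positive on $\mathbb I$. Replace row $n$ of both $V$ and $W$ by $r_n$.

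The new pair satisfies (M1) at level $n-1$. It satisfies (M2), because the two straight-line homotopies agree on $\Lambda$ and keep both determinants positive. For (M3), Lemma A.3(a) gives surplus $1$ wherever there was surplus $2$, and Lemma A.3(b) gives it at the other points of $\mathbb I\setminus\Lambda$. Surplus $2$ survives at one point, and hence at all but finitely many.

**(III)** Let $V,W$ be matched at level $3$. We join them by $37$ moves at the nodes $1,2,3$, with a fixed schedule. By Lemma A.2, it suffices to use $32$ continuous moves with positive determinants.

Let $\hat P_i$ consist of the first three columns of $P_iU(W)^{-1}$. For any tuple $X$ which shares the rows $4,\dots,m$ of $W$,
$$U(X)U(W)^{-1}=\begin{bmatrix}A(X)&*\\0&I\end{bmatrix},$$
where $A(X)$ has the rows $x_i\hat P_i$. In particular, $A(W)=I_3$. By (M2), the path $A(V)$ has a lift to the double cover of $GL_3^+$ which equals the identity at all points of $\Lambda$. We carry this lift along during the moves.

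Let $\Lambda'$ be the finite set made of $\Lambda$ and the points where surplus $2$ fails. Outside $\Lambda'$, each $\hat P_i$ has rank three. We proceed in four steps.

*Eleven moves.* At each $\lambda\in\Lambda'\setminus\Lambda$, Lemma A.5 joins $V(\lambda)$ to $W(\lambda)$. We choose the homotopy class for which the lift ends at the identity. Each pointwise move extends to a continuous move, by blending the old row with the new value through a cutoff function supported close to $\lambda$. We treat all these points simultaneously. Afterwards, $V=W$ on $\Lambda'$, and the lift is the identity there.

*Three moves.* Blending each row of $V$ with that of $W$ in a sufficiently small neighborhood of $\Lambda'$, we arrange that $V=W$ near $\Lambda'$.

From now on, we may work directly with the rows of $A$. Indeed, a continuous row $a$ which equals $e_i^\top$ near $\Lambda'$ is produced at node $i$ by the continuous row
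$$w_i+(a-e_i^\top)(\hat P_i^\top\hat P_i)^{-1}\hat P_i^\top, \tag{7}$$
understood as $w_i$ near $\Lambda'$.

*Three moves.* Gram–Schmidt orthonormalization turns $A(V)$ into a path $O_0$ of rotations. Its lift is a path $o$ in the three-sphere of unit quaternions, with $o=1$ near $\Lambda'$.

*Fifteen moves.* Approximate $o$ by a path $o'$ which misses $-1$ and still equals $1$ near $\Lambda'$. Then $o'=\exp\xi$, where $\xi$ is a continuous path of pure quaternions with $|\xi|<\pi$, vanishing near $\Lambda'$. For $k=1,\dots,5$, let $O_k$ be the rotation given by $\exp((1-k/5)\xi)$.

The rotation given by $\exp(\xi/5)$ has angle less than $2\pi/5$. If $o'$ is close enough to $o$, each $R=O_kO_{k-1}^\top$ therefore has angle less than $\pi/2$. Replace the rows of $O_{k-1}$ by those of $O_k$, in the order $1,2,3$. The successive determinants are the leading principal minors of $R$, namely $R_{11}$, $R_{33}$ and $1$. They are positive, since the diagonal entries of a rotation are at least the cosine of its angle. As $O_5=I_3$, formula (7) shows that we end at $W$.

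**(IV)** Let $V$ be a chosen representative and let $W$ be normalized of the same type. Apply part (II) for $n=m,\dots,4$, and denote the final perturbed rows of $W$ by $\tilde w_i$, with $\tilde w_m=w_m$. Since $\mathcal W$ is open, the successive perturbations can be taken so small that all the tuples $(\tilde w_1,\dots,\tilde w_n,r_{n+1},\dots,r_m)$, $3\le n\le m$, belong to $\mathcal W$, as do all tuples that mix the $\tilde w_i$ with the $w_i$.

The chain from $V$ consists of:

1. moves at the nodes $m,\dots,4$, which install the $r_n$;
2. the $37$ moves of part (III);
3. moves at the nodes $4,\dots,m$, which install the $\tilde w_n$;
4. moves at the nodes $1,\dots,m-1$, which remove the perturbations and reach $W$;
5. the chain of part (I) in reverse, with the schedule $\pi_m$, which reaches the prescribed $Z\in\mathcal W$ up to unit factors.

The schedule depends only on $m$, and its length is
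$$2(m-3)+37+(m-1)+(2m-1)=5m+29.$$
∎

**Proof of Corollary III.6.** Identity (6) follows from Theorem III.3 and Lemma II.2. The closed-loop maps are polynomial by (3), and the polynomials in $\lambda$ are dense in $\mathcal R$.

For the last claim, let $W=\Psi_\sigma(B_j,\mathbf Q)$ and let $W'$ be close to $W$. We produce $W'$, up to unit factors, from parameters close to $\mathbf Q$. The schedule ends with $1,\dots,m$, and we change only these last $m$ parameters, in order.

At node $i$, let $w_i^-$ be the row before its last update, let $Q$ be the original parameter and let $c$ be the original cofactor column. The earlier changes replace $c$ by a nearby column $c'$ with $w_i^-c'=1$. Put
$$\Pi=I-c'w_i^-,\qquad v=\frac{w_i'}{w_i'c'},\qquad Q'=Q+v-w_i^--Q\Pi.$$
Here $w_i'c'$ is close to $w_ic=1$, so it is a unit. Since $\Pi^2=\Pi$, $w_i^-\Pi=0$ and $v\Pi=v-w_i^-$, the update with $Q'$ gives the row $v$. Both $v$ and $w_i^-+Q\Pi$ are close to $w_i$, so $Q'$ is close to $Q$. ∎

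In the two remaining lemmas, the links are strictly proper, and a bar denotes the normalization of every row to Euclidean length one.

**Lemma A.6.** For each free family with $n$ parameters, there is a continuous semialgebraic map $\widehat W$ on $\mathbb I\times\mathbb R^n$, with rows of length one and nonvanishing determinant, which has the following property. If $W\in\mathcal W$ represents the NRF obtained from $\mathbf Q$, then $\overline W(\lambda)=\widehat W(\lambda,\mathbf Q(\lambda))$ on $\mathbb I$, up to a constant sign on each row.

*Proof.* The matrix $E_i=c_i(W)w_i/\Delta(W)$ is unchanged when the rows of $W$ are rescaled. For a stabilizing NRF it is stable, and its row space at $\lambda\in\mathbb I$ is spanned by $w_i(\lambda)$. Taking all $\omega_i=1$ in (2), the family defines $E_i$ as a rational function of $(\lambda,q)$.

Call $\mathbf Q$ *allowed* if no denominator of the family vanishes identically. An allowed real polynomial $\mathbf Q$ can take any real value at a given real point, or any complex value at a given nonreal point. It suffices to prescribe, in addition, a generic value at a generic real point.

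Let $a/b$ be an entry of $E_i$ in lowest terms, and suppose that $b$ involves $q$. A resultant argument gives a nonreal $\lambda_0\in\overline{\mathbb D}$ and a $q_0\in\mathbb C^n$ at which $b=0$ and $a\ne0$. An allowed $\mathbf Q$ with $\mathbf Q(\lambda_0)=q_0$ then makes this entry unstable, which is a contradiction. Hence $E_i$ is polynomial in $q$. Its coefficients are real linear combinations of its values at finitely many allowed constants, so they are stable.

Thus $E_i$ is continuous on $\mathbb I\times\mathbb R^n$. Every point of this set lies on the graph of an allowed $\mathbf Q$. Therefore $E_i$ has rank one everywhere, and rows spanning the $m$ row spaces have nonzero determinant. The choices of such rows of length one form a finite semialgebraic covering of the contractible set $\mathbb I\times\mathbb R^n$. Any of its sheets defines $\widehat W$. ∎

**Lemma A.7.** Let $\mathcal W\neq\emptyset$. Let $h=(h_1,h_2)$ be a pair of polynomials in the entries of $W$, with coefficients in $\mathcal R$, each homogeneous in each row. Suppose that on a nondegenerate compact interval $\mathbb J\subseteq\mathbb I$:

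1. $h(\lambda,x)\ne0$ for every real tuple $x$ with nonzero determinant at $\lambda$;
2. for some $\lambda_0\in\mathbb J$, the pair $h(\lambda_0,\cdot)$ has nonzero winding number along a loop of such tuples.

Then there is no free parameterization.

*Proof.* For $W\in\mathcal W$, let $\operatorname{osc}(W)$ be the oscillation over $\mathbb J$ of a continuous argument of $h(\lambda,\overline W(\lambda))$. It does not depend on the signs of the rows.

This quantity is bounded on each free family. Indeed, $h(\lambda,\widehat W(\lambda,q))$ has a continuous argument on $\mathbb J\times\mathbb R^n$. This set is covered by the four semialgebraic sets $\{\pm h_1>0\}$ and $\{\pm h_2>0\}$. They have finitely many connected components, on each of which the argument varies by at most $\pi$.

It remains to show that $\operatorname{osc}$ is unbounded on $\mathcal W$. Take $B\in\mathcal W$ with $\Delta(B)=1$. The first paragraph of part (I) above uses no surplus hypothesis. With Lemma II.4, it shows that real updates take $B(\lambda_0)$ to the starting point of the loop, up to nonzero factors on the rows. Apply the same factors to the whole loop. Its determinant is now positive, and its winding number remains nonzero.

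A fine subdivision replaces the loop by a homotopic closed chain of moves. Run through this chain $K$ times and reproduce it by updates. Let $\sigma'$ be the total schedule, and let $\alpha(\lambda,q)$ be a continuous argument of $h$ at the normalization of $\Psi_{\sigma'}(B,q)(\lambda)$, for $\lambda\in\mathbb J$ and real constant $q$.

Raising the parameters from zero to their chosen values, one after another, traces the chain up to positive factors on the rows. Hence there are $q,q'$ with $|\alpha(\lambda_0,q')-\alpha(\lambda_0,q)|\ge2\pi K$. For $\lambda_1\ne\lambda_0$ in $\mathbb J$ and close to $\lambda_0$, we obtain $|\alpha(\lambda_1,q')-\alpha(\lambda_0,q)|\ge2\pi K-1$. Let $\mathbf Q$ be affine in $\lambda$, with $\mathbf Q(\lambda_0)=q$ and $\mathbf Q(\lambda_1)=q'$. Then $\operatorname{osc}(\Psi_{\sigma'}(B,\mathbf Q))\ge2\pi K-1$. ∎

**Proof of Theorem IV.1.** **(a)** Here $w_i=(\omega_i,b_i)$ and
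$$\Delta(W)=\det\mathbf M\cdot\det\big(\operatorname{diag}(\omega_i)+\operatorname{diag}(b_i)\,\mathbf G\big).$$

If $\mathbf G$ is triangular, the last determinant is $\prod_i(\omega_i+b_i\mathbf G_{ii})$. Given $V,W\in\mathcal W$, the elements $w_ic_i(V)/\Delta(V)$ of $\mathcal R$ then have the product $\Delta(W)/\Delta(V)$, so each of them is a unit. The rows of $V$ can therefore be replaced by those of $W$ one at a time. The schedule $(1,\dots,m)$ gives a free parameterization with one family.

Otherwise, the directed graph of the nonzero off-diagonal entries of $\mathbf G$ has a cycle. Take a shortest cycle $C$, which has no chords, and label two of its nodes $1$ and $2$. Choose $\lambda_0\in\mathbb I$ at which $\mathbf M$ is invertible and the entries along $C$ are nonzero. Set $w_j=(1,0)$ for $j\notin C$. With $\alpha_j=\omega_j+b_j\mathbf G_{jj}(\lambda_0)$, the determinant is a nonzero multiple of
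$$\prod_{j\in C}\alpha_j+\kappa\prod_{j\in C}b_j,\qquad\kappa\ne0.$$
Take $(\alpha_1,b_1)=(\cos t,\sin t)$, $(\alpha_2,b_2)=(\cos t,\kappa^{-1}\sin t)$, and $\alpha_j=b_j=1$ at the other nodes of $C$. The displayed expression equals $1$ along this loop. Lemma A.7 applies with $h=(\omega_1,b_1)$.

**(b)** Sufficiency is Corollary III.4. For necessity, let $\mathbf G$ be diagonal, with diagonal $\mathbf M$ and $\mathbf N$. Stabilizing each loop separately shows that $\mathcal W\ne\emptyset$. Row $i$ of $U(W)$ is supported on $i$ and its neighbors. At a point $\lambda_0\in\mathbb I\setminus\{\lambda_\infty\}$ where $\mathbf M$ is invertible, every real row with this support is produced by a row $w_i$ that depends linearly on it.

If $m=2$, apply Lemma A.7 with $h$ equal to the first row of $U(W)$ and with the loop of plane rotations.

If $c$ is a cut vertex, split the other nodes into nonempty sets $S$ and $T$ with no edge between them. Let $h_1$ and $h_2$ be the principal minors of $U(W)$ on $S$ and on $T$. If both vanish, then a nontrivial combination of the rows in $S$ is supported on column $c$, and so is a nontrivial combination of the rows in $T$. This forces $\Delta=0$, so the first hypothesis of Lemma A.7 holds.

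For the second, choose neighbors $i\in S$ and $j\in T$ of $c$. Let $U$ be the identity, except for the block
$$\begin{bmatrix}\cos t&0&1\\0&\sin t&1\\ \sin t&\cos t&0\end{bmatrix}$$
on the nodes $i,j,c$. Along this loop, $\Delta=-1$ and $h=(\cos t,\sin t)$. Lemma A.7 completes the proof. ∎
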